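# On Cubic Growth and Decision Robustness in Empirical Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a decision that minimizes Conditional Value-at-Risk (CVaR) is usually read from its influence function, which treats the objective as locally quadratic. The decision computed from data, however, is a vertex of a linear program. We determine how the empirical CVaR grows around this vertex. With $n$ scenarios and $d$ decision variables, the smallest increase at distance $s$ from the minimizer has order $ns^3/d$, for $s$ between $\mathrm{polylog}(n)/n$ and a constant multiple of $d/n$. The bounds match up to constants. They allow $d$ proportional to $n$ and arbitrarily heavy-tailed losses, provided the returns contain a Gaussian idiosyncratic component.

This law determines the worst-case robustness of the empirical decision. Contamination of mass $\varepsilon$ by returns of norm $\rho$ can move it by order $\sqrt{\varepsilon\rho d/n}$ and no more, whereas the influence function predicts $\varepsilon\rho$. In particular, the worst-case effect of one observation with returns of ordinary size is $d^{3/4}/n$, which is $d^{1/4}$ times the classical prediction.

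## 1 Introduction

CVaR is the mean of the worst $\alpha$-fraction of losses, and a standard objective when rare losses matter most. In practice it is minimized over a sample of scenarios through the linear program of Rockafellar and Uryasev (2000). A user needs to know how far the resulting decision can move when an observation is corrupted or the program is solved inexactly.

Mulumudi, Manupriya, Aminian and Raj (2026) call this question *decision robustness*. They derive the influence function of the population decision and a robustness radius that is linear in the tolerated displacement. They identify two sources of instability: a vanishing density at the Value-at-Risk, and rare very large losses. They also emphasize the random active set created by the endogenous threshold, and expand the empirical CVaR *value* accordingly. The effect of that active set on the empirical *decision* is left undetermined.

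We show that the active set is a third source of instability, present even under a positive quantile margin and light tails. The population CVaR grows quadratically around its minimizer. In its flattest directions, the empirical CVaR grows only cubically below the scale $d/n$. This window is negligible in fixed dimension, but in high dimension it contains the whole effect of one observation.

**Contributions:**

- **A sharp cubic growth law (Section 3).** The least increase of the empirical CVaR at distance $s$ from its minimizer has order $ns^3/d$. The lower bound covers all directions at once, including directions chosen after seeing the data.
- **The exact order of worst-case decision robustness (Section 4.1).** The displacement under adversarial contamination scales as the square root of its mass. An optimal attack, up to constants, is found by solving one extra linear program.
- **A separation between random and adversarial perturbations (Section 4.2).** Random perturbations have response exponent $2/3$ and adversarial ones have exponent $1/2$. The influence function predicts exponent $1$ for both.

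### 1.1 Related Work

The fragility of CVaR portfolios is documented by Ciliberti, Kondor and Mézard (2007) and by Lim, Shanthikumar and Vahn (2011). These works concern feasibility and sampling error. For quantile regression, Bahadur expansions in growing dimension (He and Shao, 2000; Pan and Zhou, 2021) leave a remainder of order $(d/n)^{3/4}$ up to logarithms. All the scales studied here lie below that remainder.

Influence diagnostics and resampling for high-dimensional M-estimators are studied by El Karoui and Purdom (2018) and Cui (2026). The preprint arXiv:2612.41595 finds that losses without curvature behave differently in cross-validation with many folds. Those works remove or resample observations, while our main results concern the entire set of near-optimal decisions.

The closest conceptual predecessor is Aldous and Percus (2003). They proposed classifying random optimization problems by the exponent that relates excess cost to distance from the optimum. From mean-field calculations and simulations they predicted exponent 3 for matching and the traveling salesman problem. Aldous, Bordenave and Lelarge (2008) proved exponent 2 for spanning trees. We prove exponent 3 for the CVaR linear program, and know of no earlier result of this kind for it.

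Several ingredients are borrowed. The decomposition over optimal bases goes back to Koenker and Bassett (1978). The Gaussian component plays the role it has in smoothed analysis (Spielman and Teng, 2004), where Bach and Huiberts (2025) separate slacks and multipliers from zero. Our lower bound combines sprinkling, a device from percolation, with the principle behind the low $M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986) and the small-ball method (Mendelson, 2015). Our upper bound uses the second-order Stein identity (see Bellec and Zhang, 2021).

## 2 Background and Problem Formulation

### 2.1 Empirical CVaR

For $Z=(X,Y)\in\mathbb R^d\times\mathbb R$, consider the loss $\ell(h,Z)=Y-\langle X,h\rangle$. It describes a hedged position, or a portfolio of $d+1$ assets after the budget constraint is eliminated. Fix $\alpha\in(0,1)$ and put
$$
\widehat R_\alpha(h)=\min_{\theta\in\mathbb R}\Big\{\theta+\frac1{n\alpha}\sum_{i=1}^n(\ell(h,Z_i)-\theta)_+\Big\}.
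$$
Let $\hat h$ minimize $\widehat R_\alpha$ over $\mathbb R^d$. We study the *growth function*
$$
\mathfrak g(s)=\min_{\|h-\hat h\|=s}\widehat R_\alpha(h)-\widehat R_\alpha(\hat h),
$$
which is nondecreasing by convexity.

### 2.2 Setup, Notation and Assumptions

The scenarios are
$$
X_i=U_i+G_i,\qquad Y_i=\langle X_i,h^*\rangle+\xi_i .
$$
The factors $U_i$ are deterministic, $G_i\sim N(0,I_d)$, and $\xi_i$ has a density $f_i$. All the $G_i$ and $\xi_i$ are independent. Fix $L\ge1$ and $q\in\mathbb R$. The small constant $c_0$ is chosen in the theorems.

**Assumption 2.1 (Factors and dimension).** $\sum_iU_iU_i^\top\preceq LnI$, $\ \max_i\|U_i\|^2\le c_0n$, and $d\le c_0n$.

**Assumption 2.2 (Quantile margin).** Every $f_i$ is at most $L$. For at least $n/L$ indices, called *regular*, $f_i\ge1/L$ on $[q-1/L,\,q+1/L]$.

**Assumption 2.3 (Stationarity).** $\big\|\sum_i\big[\mathbb P(\xi_i>q)\,(1,U_i)-(\alpha,0)\big]\big\|\le L\sqrt{nd}$.

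No moment of $\xi_i$ is assumed. Random factors, including heavy-tailed or dependent ones, are handled by conditioning (Appendix A).

In each theorem, $\eta\in(0,1)$ is arbitrary, Assumptions 2.1–2.3 hold, and $n\ge n_0$. The positive constants $c_0,c,C,n_0$ depend only on $(\alpha,L,\eta)$.

## 3 Cubic Growth of Empirical CVaR

**Theorem 3.1 (Cubic growth law).** *Let $(\log n)^9/n\le s\le cd/n$. With probability at least $1-\eta$, the minimizer $\hat h$ exists, is unique, and*
$$
c\,\frac{ns^3}{d}\ \le\ \mathfrak g(s)\ \le\ C\,\frac{ns^3}{d}.
$$

The lower bound is proved in Appendix C and the upper bound in Appendix D.

**Discussion.** At $s=d/n$ the cubic $ns^3/d$ meets the population growth $s^2$. Below that scale, the empirical objective is flatter by a factor $ns/d$. Equivalently, within this window, the decisions that are optimal up to an error $t$ reach a distance of order $(td/n)^{1/3}$ from $\hat h$, which exceeds $\sqrt t$.

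A heuristic count explains the exponent. The optimum is pinned by $d+1$ active scenarios, whose dual weights are spread over $[0,1]$. About $k$ of the weights lie within $k/d$ of an endpoint, and these scenarios can be released cheaply. A move of length $s$ meets about $ns$ inactive scenarios, so avoiding them requires $k\approx ns$ free directions. The normalized cost is $n^{-1}\cdot k\cdot(k/d)\cdot s=ns^3/d$.

The proof uses a property of the endogenous threshold. A common shift of all the returns is absorbed by $\theta$ and leaves only a linear term in $h$. The sample mean of the $G_i$ therefore acts as an independent Gaussian perturbation of the objective.

## 4 Robustness of the CVaR Decision

### 4.1 Adversarial Contamination

Let $P_n$ be the empirical distribution. Define $\mathrm{Sens}(\varepsilon,\rho)$ as the supremum of $\|h-\hat h\|$ over all CVaR minimizers $h$ under $(1-\varepsilon)P_n+\varepsilon Q$. Here $Q$ ranges over finitely supported laws with $\|X\|\le\rho$ and unrestricted $Y$, and may depend on the data.

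**Theorem 4.1 (Square-root law).** *Let $\rho\ge C$ and $C(\log n)^{18}/d\le n\varepsilon\rho\le cd$. With probability at least $1-\eta$,*
$$
c\sqrt{\frac{\varepsilon\rho d}{n}}\ \le\ \mathrm{Sens}(\varepsilon,\rho)\ \le\ C\sqrt{\frac{\varepsilon\rho d}{n}} .
$$
*A point mass $Q$ achieves the lower bound.*

Taking $\varepsilon=1/(n+1)$ and $\rho=\sqrt d$ gives the following.

**Corollary 4.2 (One observation).** *Let $d\ge C(\log n)^{12}$. With probability at least $1-\eta$, the largest displacement of $\hat h$ caused by appending one observation with $\|X\|\le\sqrt d$ lies between $cd^{3/4}/n$ and $Cd^{3/4}/n$.*

**Discussion.** When $U_i=0$ and the $\xi_i$ share a continuous density $f$ with upper $\alpha$-quantile $q$, the influence function of the decision is $X\mathbf 1\{\xi>q\}/f(q)$. It suggests that a displacement $r$ requires contamination of order $r/\rho$. For the empirical decision, in the window of Theorem 4.1, the correct order is $nr^2/(\rho d)$. The linear population radius of Mulumudi et al. (2026, Section 4.3) thus becomes quadratic on the sample.

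### 4.2 Random Perturbations

Let $g\sim N(0,I_d)$ be independent of the data. Let $\hat h_w$ be the decision after $wg/(n\alpha)$ is added to every $X_i$, with the $Y_i$ unchanged. This models a random error in the mean returns.

**Theorem 4.3 (Two-thirds law).** *Let $(\log n)^9\le(wd)^{2/3}\le cd$. With probability at least $1-\eta$,*
$$
c\,\frac{(wd)^{2/3}}n\le\|\hat h_w-\hat h\|\le C\,\frac{(wd)^{2/3}}n .
$$

**Takeaway:** One ordinary tail observation changes the slope of the objective by order $\sqrt d/n$. A change of that size has the following effect on the decision.

| Perturbation | Displacement |
|---|---|
| Influence-function prediction | $d^{1/2}/n$ |
| Random direction | $d^{2/3}/n$ |
| Worst direction | $d^{3/4}/n$ |

The proofs are in Appendix E.

## 5 Conclusion

Near its minimizer, the empirical CVaR has growth exponent three, and this determines the worst-case robustness of the decision up to constants. The results treat a fixed level $\alpha$, hold at each prescribed scale, and need a Gaussian component in the returns. We do not identify the limiting constant. That constant, the regime $\alpha\to0$, and returns without a Gaussian component remain open.

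# Appendix

## A Justification of Assumptions

Suppose that $(U_i,\xi_i)$ are i.i.d., independent of the $G_i$, and that $\mathbb E UU^\top$ has bounded norm. Condition on the $U_i$. For $L$ large enough, the assumptions then hold with high probability in the following circumstances.

1. **Assumption 2.1** follows from the matrix Chernoff bound if $d\le c_0n$ and $\max_i\|U_i\|^2\le n/\log n$ with high probability. It suffices, for example, that $\mathbb E\|U\|^p=O(d^{p/2})$ for some $p>2$ and $d=o(n^{1-2/p}/\log n)$.
2. **Assumption 2.2** holds if the conditional density of $\xi$ is bounded, and is bounded below near $q$ with positive probability.
3. **Assumption 2.3** follows from Chebyshev's inequality if $\mathbb E[\mathbf 1\{\xi>q\}(1,U)]=(\alpha,0)$. This is the first-order condition for $(q,h^*)$ to be the population optimum.

A Gaussian component with a general covariance reduces to ours by a linear change of variables.

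## B The Random Active Set

Put $k_0=\lceil\log^2n\rceil$. The theorems force $d\ge k_0$, which we assume. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $o(n^{-b})$ for every $b$. Constants in this appendix depend only on $(\alpha,L)$, provided $c_0$ is small.

### B.1 Structure of the linear program

Translate so that $h^*=0$ and $q=0$. Write $a_i=(1,X_i)$, $\beta=(\theta,h)$, $r_i(\beta)=\xi_i-\langle a_i,\beta\rangle$ and $A=n\alpha$. For a *tilt* $v\in\mathbb R^d$, let
$$
F_v(\beta)=A\theta+\sum_ir_i(\beta)_+-\langle v,h\rangle .
$$
Thus $\min_\theta F_0=A\widehat R_\alpha$. The two parts of a vector $\Delta\in\mathbb R^{1+d}$ are written $\Delta_\theta$ and $\Delta_h$.

**The hidden Gaussian tilt.** Let $\bar G=n^{-1}\sum G_i$, $X_i^\circ=X_i-\bar G$ and $V=A\bar G$. Let $\mathcal G$ be generated by the $X_i^\circ$ and $\xi_i$. Then $V\sim N(0,\tau^2I)$ with $\tau^2=n\alpha^2$, and $V$ is independent of $\mathcal G$. The substitution $\theta^\circ=\theta+\langle\bar G,h\rangle$ gives
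$$
F_0=A\theta^\circ+\sum_i(\xi_i-\theta^\circ-\langle X_i^\circ,h\rangle)_+-\langle V,h\rangle. \tag{1}
$$
Hence $A\widehat R_\alpha(h)=R^\circ(h)-\langle V,h\rangle$, where $R^\circ$ is convex and $\mathcal G$-measurable. Define
$$
\Phi(v)=\max_{\|h\|\le1}\{\langle v,h\rangle-R^\circ(h)\},
$$
and let $H(v)$ be a measurable choice of maximizer. It is a subgradient of $\Phi$ at $v$.

**Optimality.** A point minimizes $F_v$ if and only if there are weights $u_i\in[0,1]$, equal to $1$ when $r_i>0$ and to $0$ when $r_i<0$, with
$$
\sum_iu_ia_i=(A,-v). \tag{2}
$$
Almost surely, any $d+1$ of the $a_i$ are linearly independent and no $d+2$ residuals vanish at one point.

Consider the three tilts $v=0$, $v=wg$ and $v=-V$. For each, almost surely every solution $u\in[0,1]^n$ of (2) has at least $d+1$ coordinates in $(0,1)$. Indeed, fix the set $I$ of these coordinates and the set $T=\{i:u_i=1\}$, and suppose $|I|\le d$. Then $T\neq\emptyset$, since $A>d$. Equation (2) puts $\sum_TX_i+v$ in an affine subspace of dimension less than $d$ determined by $(X_i)_{i\in I}$. Given those vectors, $\sum_TX_i+v$ has a density, so this has probability zero.

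By complementary slackness, a minimizer is therefore unique when it exists. Exactly $d+1$ of its residuals vanish, and their weights lie in $(0,1)$.

For $v=0$, let $\hat\beta$ be the minimizer and $B$ the set of vanishing residuals. For $i\notin B$, put $\sigma_i=\operatorname{sgn}r_i(\hat\beta)$ and $R_i=|r_i(\hat\beta)|$. By (2), the excess $\Gamma(\Delta)=F_0(\hat\beta+\Delta)-F_0(\hat\beta)$ equals
$$
\Gamma(\Delta)=\sum_{i\in B}\big[u_i\langle a_i,\Delta\rangle_++(1-u_i)\langle a_i,\Delta\rangle_-\big]+\sum_{i\notin B}(\sigma_i\langle a_i,\Delta\rangle-R_i)_+ . \tag{3}
$$
Call $\nu_i=\min(u_i,1-u_i)$ the *slack* of $i\in B$. Its term in (3) is at least $\nu_i|\langle a_i,\Delta\rangle|$.

**Conditional independence.** Let $\mathcal F$ be generated by all the $X_i$, the set $B$, the values $(\xi_i)_{i\in B}$ and the signs $\sigma_i$. It determines $\hat\beta$ and $u$. The event that a given pair $(B,\sigma)$ occurs consists of (2), which involves only the $X_i$, and one interval condition on each $\xi_i$ with $i\notin B$. Given $\mathcal F$, these $\xi_i$ are thus independent, each conditioned to lie on a prescribed side of $\langle a_i,\hat\beta\rangle$.

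Put $t_1=1/(2L)$ and $\lambda=4L^4$. Let $J$ be the set of regular $i\notin B$ with $|\langle a_i,\hat\beta\rangle|\le t_1$. For $i\in J$, each side has probability at least $1/(2L^2)$, so
$$
t/L\le\mathbb P(R_i\le t\mid\mathcal F)\le2L^3t\qquad(0\le t\le t_1). \tag{4}
$$

### B.2 Global estimates

**Lemma B.1.** *There is $c_1\in(0,t_1)$ such that the following hold w.o.p.*

*(a) The matrices with rows $a_i$ and $X_i^\circ$ have operator norm at most $C\sqrt n$. Also $\max_i\|X_i^\circ\|\le C\sqrt{c_0n}$ and $\tau^2d/2\le\|V\|^2\le2\tau^2d$.*

*(b) For all $\|v\|\le cn$, minimizers of $F_v$ exist and have norm at most $C(\sqrt{d/n}+\|v\|/n)$. The same bound holds for $\|H(v)\|$ for every $v$.*

*(c) For every unit $e$, at least $c_1n$ indices $i\in J$ satisfy $\lambda R_i\le t_1$ and $\sigma_i\langle a_i,e\rangle\ge c_1$.*

*Proof.* Part (a) follows from Assumption 2.1 and standard Gaussian bounds. For the other parts we use two facts.

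First, for a small constant $c_2\le1/L$ and every unit $e$,
$$
\sum_i\mathbb P(|\langle a_i,e\rangle|<c_2)\le n/(4L). \tag{5}
$$
If $\|e_h\|\ge\sqrt{c_2}$, the Gaussian component bounds each term by $\sqrt{c_2}$. Otherwise the event forces $|\langle X_i,e_h\rangle|\ge1/4$, and Chebyshev's inequality bounds the sum by $16(L+1)nc_2$.

Second, the subsets of $\mathbb R^{d+2}$ that are Boolean combinations of a bounded number of half-spaces have VC dimension $O(d)$. The VC bound (Vershynin, 2018, Section 8.3), whose symmetrization proof needs only independence, applies to them. Together with bounded differences it shows that w.o.p., uniformly over these sets, the number of regular $i$ with $(a_i,\xi_i)$ in the set is within $C\sqrt{nd}$ of its mean.

For (b), let $\zeta=\sum a_i\mathbf 1\{\xi_i>0\}-(A,0)$. Then
$$
F_v(\beta)-F_v(0)=-\langle\zeta,\beta\rangle-\langle v,h\rangle+\sum_i(\operatorname{sgn}(\xi_i)\langle a_i,\beta\rangle-|\xi_i|)_+ .
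$$
The vector $\zeta-\mathbb E\zeta$ is sub-Gaussian with variance proxy $Cn$ in every direction. Assumption 2.3 and a net give $\|\zeta\|\le C\sqrt{nd}$ w.o.p.

Let $\|\beta\|=r\le1$. By (5), the expected number of regular $i$ with $\operatorname{sgn}(\xi_i)\langle a_i,\beta\rangle\ge c_2r$ and $|\xi_i|\le c_2r/2$ is at least $cnr$. The last sum is therefore at least $cnr^2$ whenever $r\ge C\sqrt{d/n}$. So $F_v>F_v(0)$ on the sphere of the stated radius, and convexity gives the first claim. For $H(v)$, apply this to $F_{v-V}$ when $\|v\|\le cn$, and use $\|H\|\le1$ otherwise.

For (c), fix $e$ and $\|\beta\|\le C\sqrt{c_0}$. By (5) and Chebyshev's inequality, on average at least $n/(2L)$ regular indices have $|\langle a_i,\beta\rangle|\le t_1$ and $|\langle a_i,e\rangle|\ge c_2$. Given such an $a_i$, with probability at least $t_1/(\lambda L)$ the residual $r_i(\beta)$ has the sign of $\langle a_i,e\rangle$ and $0<|r_i(\beta)|\le t_1/\lambda$. Apply the uniform count bound at $\beta=\hat\beta$. ∎

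Let $\mathcal E$ be the $\mathcal G$-measurable event on which the above bounds for $X^\circ$ and $H$ hold.

### B.3 Residuals and slacks do not cluster

**Lemma B.2.** *For each of the three tilts and each set $I$, the residuals at the minimizer satisfy*
$$
\mathbb P\big(0<|r_i|\le t\text{ for all }i\in I\ \big|\ (G_i)_i,\,v\big)\le(2Lt)^{|I|}.
$$
*Hence w.o.p., for all $j\ge k_0$, the $j$-th smallest nonzero $|r_i|$ is at least $cj/n$.*

*Proof.* Fix signs for the residuals in $I$, and replace their hinges by the corresponding linear pieces. Up to an additive constant, the new objective does not depend on $(\xi_i)_{i\in I}$. If the signs are the true ones, it agrees with $F_v$ near the minimizer, so it has the same unique minimizer. Each $\xi_i$, $i\in I$, must then fall in an interval of length $t$ determined by the other variables. Summing over signs gives the first claim. The second follows from $\binom nj(2Lcj/n)^j\le2^{-j}$ for small $c$. ∎

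**Lemma B.3.** *W.o.p., for all $j\ge k_0$, the $j$-th smallest slack is at least $cj/d$.*

*Proof.* It suffices to treat $j\le d$. Condition on $\mathcal G$ within $\mathcal E$, and let $\pi$ be the density of $V$.

Each set $B$ of size $d+1$ determines a point by interpolation in (1), and hence a set $T_B$ of positive residuals. Consider the vectors $u\in(0,1)^B$ with $\sum u_i\in A+\mathbb Z$. Any $d$ coordinates determine the remaining one. Lebesgue measure $du$ on those $d$ coordinates does not depend on which coordinate is omitted. Define
$$
V_B(u)=-\sum_{T_B}X_i^\circ-\sum_Bu_iX_i^\circ,\qquad
\mu(B,du)=\big|\det\big((1,X_i^\circ)\big)_{i\in B}\big|\;\pi(V_B(u))\,du .
$$
By a change of variables, the law of the optimal $(B,u)$ is the restriction of $\mu$ to $\{\sum_Bu_i+|T_B|=A\}$. The same holds with any $A'\in A+\mathbb Z$ as the coefficient of $\theta^\circ$ in (1). At most $n+1$ values of $A'$ occur, so $\mu$ has total mass at most $n+1$.

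Put $b_i(u)=|\langle V_B(u),X_i^\circ\rangle|/\tau^2$. Call $u$ *typical* if $\|V_B(u)\|^2\le2\tau^2d$ and $\max_ib_i(u)\le k_0$. The optimal $u$ is typical w.o.p.

Fix $K\subset B$ of size $j$ and one further index $i_0\in B\setminus K$. Freezing the coordinates outside $K\cup\{i_0\}$ leaves a fiber parametrized by $u_K\in(0,1)^K$. For $u,u'$ in one fiber, the operator norm bound gives
$$
\|V_B(u)-V_B(u')\|^2\le Cnj,\qquad \sum_K|b_i(u)-b_i(u')|\le Cj .
$$
Let $u$ be typical. The points $u'$ of its fiber with $|u_i'-u_i|\le(1+b_i(u))^{-1}$ for all $i\in K$ have measure at least $\prod_K(1+b_i(u))^{-1}$. At these points,
$$
\log\frac{\pi(V_B(u))}{\pi(V_B(u'))}\le j+k_0+Cj,\qquad
\prod_K\frac{1+b_i(u)}{1+b_i(u')}\le e^{Cj}.
$$
Therefore
$$
\pi(V_B(u))\le e^{Cj}\int_{\rm fiber}\mathbf 1\{\|V_B(u')\|^2\le Cnd\}\prod_K(1+b_i(u'))\;\pi(V_B(u'))\,du'_K .
$$
Where the indicator equals one, Cauchy–Schwarz gives $\sum_B(1+b_i(u'))\le Cd$. The sum of the products over all $K$ is then at most $(Cd)^j/j!$.

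Integrate over the typical $u$ whose slacks in $K$ are at most $t$. They have measure at most $(2t)^j$ in each fiber. Summing over $K$ and $B$, the probability that $u$ is typical and has $j$ such slacks is at most $(n+1)(Ctd/j)^j$. For $t=cj/d$ this is at most $(n+1)2^{-j}$. ∎

For $K\subset B$, let $E_K=\{\Delta:\langle a_i,\Delta\rangle=0\text{ for all }i\in B\setminus K\}$. This subspace has dimension $|K|$.

**Lemma B.4.** *W.o.p., $\Gamma(\Delta)\ge cn\|\Delta\|^2$ for all nonempty $K\subset B$ and all $\Delta\in E_K$ with $|K|k_0/n\le\|\Delta\|\le1$.*

*Proof.* Condition on $\mathcal F$. By Lemma B.1 we may assume the operator norm bound, and that for every unit $e$ at least $c_1n$ indices of $J$ have $\sigma_i\langle a_i,e\rangle\ge c_1$. Both properties are $\mathcal F$-measurable.

Fix $\Delta$ of norm $s$ and take $e=\Delta/s$. By (4), each of these indices independently has $R_i\le c_1s/2$ with probability at least $cs$. By (3) and Chernoff's bound, $\Gamma(\Delta)\ge cns^2$ except with probability $e^{-cns}\le e^{-c|K|k_0}$.

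Take a union bound over the sets $K$ of a given size and $n^{-3}$-nets of the corresponding shells. These contain $e^{C|K|\log n}$ points in total. Since $\Gamma$ is $Cn$-Lipschitz, the bound extends to the shells. ∎

## C The Lower Bound on Growth

We first show that the set of near-optimal decisions has small width. We then show that a few randomly placed scenarios cut off its distant part.

Let $\delta_i$ be Bernoulli$(p)$ with $p\le1/2$, and let $\chi_i$ be uniform signs, all independent of one another and of the data. Put $S=\sum_i\delta_i\chi_iX_i^\circ$.

**Lemma C.1.** *On $\mathcal E$, for $0<t\le1$,*
$$
\mathbb E[\Phi(V+tS)-\Phi(V)\mid\mathcal G]\le Ct^2pd .
$$

*Proof.* All expectations are conditional on $\mathcal G$. By convexity, the left side is at most $t\sum_i\mathbb E\,\delta_i\chi_i\langle X_i^\circ,H(V+tS)\rangle$.

Let $S_{-i}$ omit the $i$-th term of $S$. Let $\Lambda_\pm$ be the likelihood ratio of $N(\pm tX_i^\circ,\tau^2I)$ to $N(0,\tau^2I)$, evaluated at $V$. The $i$-th expectation equals
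$$
\tfrac p2\,\mathbb E\big[\langle X_i^\circ,H(V+tS_{-i})\rangle(\Lambda_+-\Lambda_-)\big].
$$
We have $\mathbb E(\Lambda_+-\Lambda_-)^2=4\sinh(t^2\|X_i^\circ\|^2/\tau^2)\le Ct^2\|X_i^\circ\|^2/n$. Since $\delta_i=0$ with probability at least $1/2$,
$$
\mathbb E\langle X_i^\circ,H(V+tS_{-i})\rangle^2\le2\,\mathbb E\langle X_i^\circ,H(V+tS)\rangle^2 .
$$
Two applications of Cauchy–Schwarz bound the total by
$$
\frac{Ct^2p}{\sqrt n}\Big(\sum_i\|X_i^\circ\|^2\Big)^{1/2}\big(n\,\mathbb E\|H(V+tS)\|^2\big)^{1/2}.
$$
Finally, $\sum\|X_i^\circ\|^2\le Cnd$ and $\mathbb E\|V+tS\|^2\le Cnd$. Lemma B.1(b) thus gives $\mathbb E\|H(V+tS)\|^2\le Cd/n$. ∎

**Proposition C.2.** *There are $c,C$, depending on $(\alpha,L,\eta)$, such that for $C/n\le s\le d/n$, with probability at least $1-\eta$,*
$$
\min_{\|\Delta\|=s}\Gamma(\Delta)\ge cn^2s^3/d .
$$

*Proof.* Put $t_0=c_1s/2$ and $p=t_0/(2L)$.

**Step 1: a coupling.** Start from a copy of the data, with residual sizes $R_i'$ and excess $\Gamma'$, independent of the $\delta_i$. Let $J'=\{i\in J:\lambda R_i'\le t_1\}$, and set
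$$
\widetilde R_i=\begin{cases}\min(\lambda R_i',t_0)&\text{if }i\in J'\text{ and }\delta_i=1,\\ \lambda R_i'&\text{otherwise.}\end{cases}
$$
Given $\mathcal F$, these variables are independent, and $\widetilde R_i$ is stochastically larger than $R_i'$. Only the case $i\in J$, $t_0\le t<t_1$ needs checking. There (4) gives
$$
\mathbb P(\widetilde R_i\le t\mid\mathcal F)\le2L^3t/\lambda+p\le t/L\le\mathbb P(R_i'\le t\mid\mathcal F).
$$
We can therefore construct the actual data with the same $\mathcal F$-information and with $R_i\le\widetilde R_i$ for all $i\notin B$. By (3), for every $\Delta$,
$$
\Gamma(\Delta)\ge\lambda\Gamma'(\Delta/\lambda),\qquad
\Gamma(\Delta)\ge\sum_i\delta_i\varphi_i(\langle a_i,\Delta\rangle). \tag{6}
$$
Here $\varphi_i(x)=(\sigma_ix-t_0)_+$ for $i\in J'$, and $\varphi_i=0$ otherwise. From now on, all expectations are restricted to the event that the copy satisfies Lemma B.1.

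**Step 2: the width of a level set.** For a small $\omega>0$, put
$$
t=\omega ns/d,\qquad \gamma=\omega^2n^2s^3/d,\qquad \mathcal L=\{\Delta:\|\Delta\|\le s,\ \Gamma'(\Delta)\le\gamma\}.
$$
Let $\Phi'$ be the function $\Phi$ of the copy. For $\Delta\in\mathcal L$,
$$
\Phi'(V+tS)\ge\Phi'(V)-\gamma+t\langle S,\hat h+\Delta_h\rangle .
$$
Moreover, $\langle a_i,\Delta\rangle-\langle X_i^\circ,\Delta_h\rangle$ does not depend on $i$ and is at most $2s$ in absolute value. Since $S$ is conditionally centered, Lemma C.1 yields
$$
\mathbb E\sup_{\Delta\in\mathcal L}\sum_i\delta_i\chi_i\langle a_i,\Delta\rangle
\le\frac\gamma t+Ctpd+2s\sqrt{np}\le C\big(\omega+(ns)^{-1/2}\big)ns^2 . \tag{7}
$$

**Step 3: cutting off the level set.** Given the copy, $\mathcal L$ and the 1-Lipschitz functions $\varphi_i$ are fixed. Symmetrization and contraction (Ledoux and Talagrand, 1991, Chapter 4) give
$$
\mathbb E\sup_{\Delta\in\lambda\mathcal L}\sum_i(p-\delta_i)\varphi_i(\langle a_i,\Delta\rangle)
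\le2\lambda\,\mathbb E\sup_{\Delta\in\mathcal L}\sum_i\delta_i\chi_i\langle a_i,\Delta\rangle .
$$
The supremum on the left is nonnegative, because $0\in\mathcal L$. By Lemma B.1(c), every $\Delta$ of norm $s$ satisfies
$$
p\sum_i\varphi_i(\langle a_i,\Delta\rangle)\ge p\,c_1^2ns/2=c_3ns^2,\qquad c_3=c_1^3/(8L).
$$
Choose $\omega$ small and $ns$ large in terms of $\eta$. By (7) and Markov's inequality, the supremum is at most $c_3ns^2/2$ with probability at least $1-\eta$.

On that event, take any $\Delta$ of norm $s$. If $\Delta\in\lambda\mathcal L$, the second inequality in (6) gives $\Gamma(\Delta)\ge c_3ns^2/2\ge c_3n^2s^3/(2d)$. Otherwise the first gives $\Gamma(\Delta)\ge\lambda\gamma$. ∎

By convexity the bound holds for all $\|\Delta\|\ge s$, and in particular whenever $\|\Delta_h\|=s$. Dividing by $A$ proves the lower bound of Theorem 3.1.

## D The Upper Bound on Growth

A random tilt finds a distant point of low cost.

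**Proposition D.1.** *Let $(\log n)^9\le k\le d$ and $w=k^{3/2}/d$. Let $\hat\beta+\Delta$ minimize $F_{wg}$. With probability at least $1-\eta$,*
$$
\|\Delta_h\|\ge ck/n,\qquad \Gamma(\Delta)\le Ck^3/(nd),
$$
*where $c_0,c,C$ depend on $(\alpha,L,\eta)$.*

*Proof.* Put $V'=V+wg$. Since $w\le\sqrt d$, w.o.p. $\|wg\|\le2d$, $\|\Delta\|\le1$ and $\Delta_h=H(V')-H(V)$.

Let $K=\{i\in B:\langle a_i,\Delta\rangle\ne0\}$, so that $\Delta\in E_K$. For $i\in K$, the numbers $|\langle a_i,\Delta\rangle|$ are sizes of nonzero residuals of the tilted problem. Let $\Pi_K$ be the orthogonal projection onto $\{\Delta'_h:\Delta'\in E_K\}$. Optimality gives
$$
\Gamma(\Delta)\le w\langle g,\Delta_h\rangle,\qquad \langle g,\Delta_h\rangle\le\|\Pi_Kg\|\,\|\Delta_h\|. \tag{8}
$$

**Step 1: a rough bound on the displacement.** The subspaces are independent of $g$. By a chi-square bound and a union bound, w.o.p. $\|\Pi_{K'}g\|^2\le|K'|k_0$ for all $K'\subset B$. Write $j=|K|$ and $P=w\sqrt{jk_0}$. Then $\Gamma(\Delta)\le P\|\Delta\|$, and Lemma B.4 gives
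$$
n\|\Delta\|\le C(jk_0+P).
$$
Suppose $j\ge8k_0$. By Lemmas B.2 and B.3, at least half of the indices in $K$ have both $\nu_i\ge cj/d$ and $|\langle a_i,\Delta\rangle|\ge cj/n$. Thus $\Gamma(\Delta)\ge cj^3/(nd)$, and
$$
j^3\le CdP(jk_0+P)\le C\big[(kjk_0)^{3/2}+k^2jk_0\big].
$$
So $j\le Ckk_0$ in every case. It follows that $P\le Ckk_0$ and
$$
\|\Delta\|\le Ckk_0^2/n\quad\text{w.o.p.} \tag{9}
$$

**Step 2: the response to the hidden tilt.** Let $h_0=H(0)$. We claim that, with probability at least $1-\eta/2$,
$$
cd\le\langle V,H(V')-h_0\rangle\le Cd . \tag{10}
$$
The upper bound follows from Lemma B.1.

For the lower bound, put $y=\omega V/n$ with $\omega$ small. Let $B_0$ and $r_i^0$ be the active set and residuals of $F_{-V}$. By (1) they are $\mathcal G$-measurable. The analogue of (3), with $\theta^\circ$ held fixed, gives w.o.p.
$$
R^\circ(h_0+y)-R^\circ(h_0)\le\sum_{i\in B_0}|\langle X_i^\circ,y\rangle|+\sum_{i\notin B_0}\big(|\langle X_i^\circ,y\rangle|-|r_i^0|\big)_+ .
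$$
On $\mathcal E$, the first sum has mean at most $C\omega\sqrt{c_0}\,d$ given $\mathcal G$. By Lemma B.2, the second has mean at most $L\sum_i\langle X_i^\circ,y\rangle^2$ given the $G_i$, which is w.o.p. at most $C\omega^2d$.

The optimality of $H(V')$ and of $h_0$ implies
$$
\langle V',H(V')-h_0\rangle\ge\langle V',y\rangle-\big[R^\circ(h_0+y)-R^\circ(h_0)\big].
$$
Replacing the first argument $V'$ by $V$ in both inner products costs at most $Cd\sqrt{d/n}\le C\sqrt{c_0}\,d$. Markov's inequality now gives, with the required probability,
$$
\langle V,H(V')-h_0\rangle\ge d\Big[\frac{\omega\alpha^2}2-\frac C\eta\big(\omega^2+\sqrt{c_0}\big)\Big].
$$
Here $C$ depends only on $(\alpha,L)$. Choosing first $\omega$ and then $c_0$ small proves (10).

**Step 3: the response to the small tilt.** Apply Lemma F.1 to $H-h_0$, conditionally on $\mathcal G$, and then average. Since $H$ is bounded, the exceptional events in (9) and Lemma B.1 are negligible. We obtain
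$$
\Big\|\langle g,\Delta_h\rangle-\frac w{\tau^2}\langle V,H(V')-h_0\rangle\Big\|_{L^2}\le C\,\frac{kk_0^2+w\sqrt d}{n}=o\Big(\frac{k^{3/2}}n\Big),
$$
because $w\sqrt d\le k$ and $k\ge(\log n)^9$. Recall that $wd=k^{3/2}$. By (10) and (8), with probability at least $1-3\eta/4$,
$$
\langle g,\Delta_h\rangle\ge ck^{3/2}/n,\qquad \Gamma(\Delta)\le Ck^3/(nd). \tag{11}
$$

**Step 4: few sets can be released.** Rank $B$ by increasing slack. For $m\ge0$, let $K_m$ consist of the members of $K$ with rank in $(2^mk,2^{m+1}k]$. Their slacks are at least $c2^mk/d$ by Lemma B.3. If $|K_m|\ge2k_0$, Lemma B.2 gives
$$
\Gamma(\Delta)\ge c\,\frac{2^mk}{d}\cdot\frac{|K_m|^2}{n}.
$$
With (11), this shows that $|K_m|\le C2^{-m/2}k+2k_0$ for every $m$.

The family of subsets of $B$ that obey these size bounds is independent of $g$. Its members have size at most $Ck$, and the logarithm of its cardinality is at most
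$$
k+C\sum_{m\le\log_2n}(m+1)\big(2^{-m/2}k+k_0\big)\le Ck .
$$
A chi-square bound and a union bound over the family give $\|\Pi_Kg\|^2\le Ck$, outside an event of negligible probability. By (8) and (11), $\|\Delta_h\|\ge ck/n$. ∎

To finish the proof of Theorem 3.1, take $k=ns/c$, where $c\le1$ is the constant of Proposition D.1. Shrink $\Delta$ until $\|\Delta_h\|=s$. By convexity, $\Gamma(\Delta)\le Cn^2s^3/d$. Divide by $A$. ∎

## E Decision Robustness

*Proof of Theorem 4.1.* Put $m=n\varepsilon/(1-\varepsilon)$ and $s_*=\sqrt{m\rho d}/n$. The hypotheses give $\varepsilon\le1/2$, so $s_*$ has order $\sqrt{\varepsilon\rho d/n}$. Up to scaling, the contaminated objective is $F_0+\psi$, where
$$
\psi(\beta)=m\big[\alpha\theta+\mathbb E_Q(\ell(h,Z)-\theta)_+\big]
$$
is convex and $2m\rho$-Lipschitz. We apply both propositions with $\eta/2$.

**Upper bound.** Apply Proposition C.2 at radius $C_1s_*$, with $C_1$ large. By convexity,
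$$
\Gamma(\Delta)>2m\rho\|\Delta\|\quad\text{whenever }\|\Delta\|\ge C_1s_* . \tag{12}
$$
For every $Q$, contaminated minimizers therefore exist and lie within $C_1s_*$ of $\hat\beta$.

**Lower bound.** Let $s=c_4s_*$, with $c_4$ small. Appendix D provides $\Delta$ with $\|\Delta_h\|=s$ and
$$
\Gamma(\Delta)\le Cc_4^2m\rho s\le m\rho s/4 .
$$
By (12), $\|\Delta\|\le C_1s_*$. Let $Q$ be the point mass at $X=\rho\Delta_h/s$, with $Y$ so large that its residual is positive at both $\hat\beta$ and $\hat\beta+\Delta$. Then, for every $\Delta'$,
$$
\psi(\hat\beta+\Delta')-\psi(\hat\beta)\ge-m(1-\alpha)\Delta'_\theta-m\langle X,\Delta'_h\rangle,
$$
with equality at $\Delta'=\Delta$. Let $\hat\beta+\Delta'$ be a contaminated minimizer. Comparing it with $\hat\beta+\Delta$ and using $\Gamma(\Delta')\ge0$ gives
$$
\rho\|\Delta'_h\|\ge\tfrac34\rho s-|\Delta_\theta|-|\Delta'_\theta|\ge\tfrac34\rho s-2C_1s_* .
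$$
For $\rho\ge8C_1/c_4$, this yields $\|\Delta'_h\|\ge s/2$. ∎

*Proof of Theorem 4.3.* The shift of the returns subtracts $w\langle g,h\rangle$ from $A\widehat R_\alpha(h)$. So $\hat h_w$ is the $h$-part of the minimizer of $F_{wg}$. Proposition D.1 with $k=(wd)^{2/3}$ gives the lower bound, and also $\Gamma(\Delta)\le Ck^3/(nd)$. Proposition C.2 at radius $C'k/n$, with $C'$ large, then forces $\|\Delta\|\le C'k/n$. ∎

## F Auxiliary Results

**Lemma F.1.** *Let $V\sim N(0,\tau^2I)$ and $g\sim N(0,I)$ be independent, let $0<w\le\tau$, and put $V'=V+wg$. For every bounded measurable $H:\mathbb R^d\to\mathbb R^d$,*
$$
\mathbb E\Big[\langle g,H(V')-H(V)\rangle-\frac w{\tau^2}\langle V,H(V')\rangle\Big]^2
\le4\,\mathbb E\|H(V')-H(V)\|^2+\frac{w^2}{\tau^2}\,\mathbb E\|H(V')\|^2 .
$$

*Proof.* By mollification and dominated convergence, we may assume that $H$ is smooth with bounded derivative. For a standard Gaussian vector $W$ and such a vector field $\Theta$, the second-order Stein identity states that
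$$
\mathbb E\big(\langle W,\Theta\rangle-\operatorname{div}\Theta\big)^2=\mathbb E\|\Theta\|^2+\mathbb E\operatorname{tr}\big[(D\Theta)^2\big].
$$
Take $W=(V/\tau,g)$ and $\Theta=\big(-\tfrac w\tau H(V'),\ H(V')-H(V)\big)$. With $M=DH(V)$ and $M'=DH(V')$,
$$
D\Theta=\begin{pmatrix}-wM'&-(w^2/\tau)M'\\ \tau(M'-M)&wM'\end{pmatrix}.
$$
Hence $\operatorname{div}\Theta=0$ and $\operatorname{tr}[(D\Theta)^2]=2w^2\operatorname{tr}(M'M)$. It remains to bound the expectation of this trace.

Write $g=(g_1+g_2)/\sqrt2$ with independent standard Gaussian vectors, and condition on the midpoint $V+wg_1/\sqrt2$. Then $V$ and $V'$ are independent spherical Gaussians, each with variance at least $w^2/3$.

For a spherical Gaussian $N$ of variance $b$, Stein's lemma and Bessel's inequality give
$$
\|\mathbb E\,DH(N)\|_F^2\le b^{-1}\,\mathbb E\|H(N)-\mathbb EH(N)\|^2 .
$$
Let $v_1$ and $v_2$ be the conditional total variances of $H(V)$ and $H(V')$. Conditionally on the midpoint, independence yields
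$$
2w^2\,\mathbb E\operatorname{tr}(M'M)\le6\sqrt{v_1v_2}\le3(v_1+v_2)\le3\,\mathbb E\|H(V')-H(V)\|^2 .
$$
Averaging and adding $\mathbb E\|\Theta\|^2$ proves the lemma. ∎
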